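# Iterated Double Nyström Method: Input-Sparsity Time beyond the Frobenius Norm, and a Limit for Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

A $d\times n$ matrix with $z$ nonzero entries can be approximated at rank $k$ in the Frobenius norm in time nearly linear in $z$. For the spectral norm, the known general bound for sparse matrices is about $kz$. We study this gap by iterating the double Nyström method on very large spanning sets. For every fixed $2\le p<\infty$, the resulting randomized algorithm is $(1+\varepsilon)$-optimal in the Schatten $p$-norm and uses $\tilde O(z+(n+d)(k/\varepsilon)^{O(p)})$ arithmetic operations. In the spectral norm, it finds an $\alpha$-optimal subspace in $\tilde O((1+k/\alpha^2)z+(n+d)\,\mathrm{poly}(k))$ operations for every $\alpha\ge2$. We then prove a lower bound of $\Omega(kz/(\alpha^2\log n))$ for adaptive sketching algorithms that use $\mathrm{poly}(k)$ matrix-vector products and process the rows in batches of limited size. Within this model, $\sqrt k$ is the best spectral factor attainable in input-sparsity time, up to logarithms. The lower bound does not cover unrestricted algorithms.

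## 1. Introduction

Large data matrices are often sparse, and one would like to find their principal subspaces in about the time needed to read them. Let $\Phi\in\mathbb R^{d\times n}$ have $z$ nonzero entries. An algorithm for rank-$k$ approximation runs in *input-sparsity time* if it takes $\tilde O(z+(n+d)\,\mathrm{poly}(k/\varepsilon))$ operations. Such algorithms exist for the Frobenius norm (Clarkson & Woodruff, 2013). That norm is uninformative when the spectrum has a long tail, since a subspace can then be nearly optimal while missing every principal direction. Woodruff (2014) asked whether the same running time is possible for the spectral norm.

The issue also arises for the Nyström method (Williams & Seeger, 2001), because the Frobenius error of the Gram matrix $K=\Phi^\top\Phi$ is a Schatten 4-norm error of $\Phi$. The double Nyström method of Lim et al. (2015) samples a large spanning set and compresses it to a few landmarks, at a cost linear in the size of the set. Its authors also suggest using its output to resample by approximate leverage scores. Their error bound depends on an eigengap and on the unknown quality of the compression. Earlier work with relative-error guarantees falls into two groups.

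**Iterating on the Whole Matrix** Block Krylov iteration gives a factor $1+\varepsilon$ in the spectral norm (Musco & Musco, 2015) and in Schatten norms (Bakshi et al., 2022). It multiplies $\Phi$ by at least $k$ dense vectors, which takes $kz$ operations. The number of products cannot be reduced much (Simchowitz et al., 2018; Bakshi & Narayanan, 2023; Zhang et al., 2026). These lower bounds do not address the cost of the products: a CountSketch performs $k^2$ products in $O(z)$ operations altogether.

**Reducing the Matrix First** Sketching gives a spectral bound in input-sparsity time, with an additive term that depends on the Frobenius norm of the tail (Cohen et al., 2015). As a relative error, this grows with the dimension. Chenakkod & Dereziński (2026) run the power method on a large sketch. For $n\times n$ matrices and $k=O(\sqrt n)$, they obtain the factor $\sqrt{k+1}$ at rank $O(k)$ in time $\tilde O(n^2)$. For Schatten norms with $p>2$, the algorithm of Li & Woodruff (2020) has an additive term that is superlinear in the dimension; see also Kacham & Woodruff (2024).

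### 1.1. Our Contributions

We give one algorithm and a lower bound that explains its limits. Tbl 1 compares the running times.

#### 1.1.1. The Iterated Double Nyström Method

In Sections 3 and 4, we alternate between sampling a spanning set and compressing it to $k$ landmarks. We control the number of nonzeros in the spanning set instead of its number of columns. This gives spectral factor $\alpha\ge2$ with leading cost $\tilde O((1+k/\alpha^2)z)$ (Thm 1, Cor 1). In particular, the factor $O(\sqrt k)$ is attained in input-sparsity time. To our knowledge, no dimension-independent factor was known in that time for general sparse matrices.

#### 1.1.2. Input-Sparsity Time for Schatten Norms

The same algorithm is $(1+\varepsilon)$-optimal in input-sparsity time for every fixed $2\le p<\infty$, with no assumption on $\Phi$ (Cor 2). The case $p=4$ gives landmarks with relative Frobenius error for $K$, without an eigengap.

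#### 1.1.3. A Matching Lower Bound for Sketching

In Section 5, we charge an adaptive algorithm only for the arithmetic that produces its linear measurements of $\Phi$. With limits on the number of measurements and on how many rows are combined, we prove that the term $kz/\alpha^2$ is necessary up to a logarithm (Thm 2). Woodruff's question therefore has a negative answer in this model. The exponent of $k$ in the Schatten bound must also grow linearly with $p$ there (Cor 3).

*Table 1.* Rank-$k$ approximation of an $n\times n$ matrix. Logarithms and terms $n\,\mathrm{poly}(k/\varepsilon)$ are omitted, $p>2$ is fixed, and $\omega$ is the matrix multiplication exponent.

| Method | Norm | Factor | Time |
|---|---|---|---|
| Musco & Musco (2015) | spectral | $1+\varepsilon$ | $kz/\sqrt\varepsilon$ |
| Chenakkod & Dereziński (2026), rank $O(k)$ | spectral | $\sqrt{k+1}$ | $n^2$ |
| **Cor 1** | spectral | $\alpha\ge2$ | $(1+k/\alpha^2)z$ |
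| Bakshi et al. (2022) | Schatten $p$ | $1+\varepsilon$ | $kz/\varepsilon^{1/3}$ |
| Li & Woodruff (2020) | Schatten $p$ | $1+\varepsilon$ | $z+n^{1+(\omega-1)(1-2/p)}\mathrm{poly}(k/\varepsilon)$ |
| **Cor 2** | Schatten $p$ | $1+\varepsilon$ | $z$ |

## 2. Preliminaries

The matrix $\Phi\ne0$ is given explicitly, as it is for the linear kernel or any sparse feature map. Its column $\phi_j$ has $z_j$ nonzeros, and $z=\sum_jz_j$. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$. We fix $1\le k<\min(d,n)$, write $\Phi_k$ for a best rank-$k$ approximation, and put

$$\sigma=\sigma_{k+1},\qquad \nu^2=\sum_j\frac{z_j}{z}\,\|(\Phi-\Phi_k)e_j\|^2\le\sigma^2 .$$

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_p$ for the Schatten $p$-norm, the $\ell_p$ norm of the singular values. For $\lambda>0$, the ridge leverage scores (Alaoui & Mahoney, 2015) are

$$\tau_j(\lambda)=\phi_j^\top M(\lambda)^{-1}\phi_j,\qquad M(\lambda)=\Phi\Phi^\top+\lambda I .$$

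Time counts exact arithmetic operations. The notation $\tilde O$ hides powers of $\log(n+d)$. "With high probability" means failure probability $(n+d)^{-c}$ for a constant $c$ as large as needed.

### 2.1. The Double Nyström Method

Lim et al. (2015) sample columns of $\Phi$ into a spanning matrix $S$. They compute approximate leading right singular vectors $\tilde V$ of $S$ and use the columns of $W=S\tilde V$ as landmarks. With $k$ landmarks, let $\tilde U\in\mathbb R^{d\times k}$ be an orthonormal basis of their span. The Nyström approximation is then $\tilde K=\Phi^\top\tilde U\tilde U^\top\Phi$. The residual $R=(I-\tilde U\tilde U^\top)\Phi$ satisfies $K-\tilde K=R^\top R$, so

$$\|K-\tilde K\|=\|R\|^2,\qquad \|K-\tilde K\|_F=\|R\|_4^2. \tag{1}$$

### 2.2. Sampling and Compression

We use two known tools. The first follows from the matrix Bernstein inequality (Tropp, 2012); compare Theorem 5 of Cohen et al. (2017).

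**Fact 1** *Let $\tilde\tau_j\ge\tau_j(\lambda)$ and $0<\eta<1$. Independently keep column $j$ with probability $q_j=\min\{1,C\eta^{-2}\tilde\tau_j\log(n+d)\}$ and scale it by $q_j^{-1/2}$, where $C$ is a large constant. Set the other columns to zero. With high probability, the resulting matrix $S$ satisfies*

$$-\eta M(\lambda)\preceq SS^\top-\Phi\Phi^\top\preceq\eta M(\lambda). \tag{2}$$

**Fact 2** *(Musco & Musco, 2015) Given $S\in\mathbb R^{d\times n}$ and $0<\eta\le1$, block Krylov iteration returns an orthonormal $Z\in\mathbb R^{d\times k}$ such that, with probability $0.99$,*

$$\|S-ZZ^\top S\|^2\le(1+\eta)\sigma_{k+1}(S)^2,\qquad \|Z^\top S\|_F^2\ge\sum_{i\le k}\sigma_i(S)^2-\eta k\,\sigma_{k+1}(S)^2 .$$

*It uses $\tilde O(k/\sqrt\eta)$ products with $S$ and $S^\top$, and $\tilde O((n+d)\,\mathrm{poly}(k/\eta))$ other operations.*

To *compress* $S$, apply Fact 2 to $S^\top$ with $\eta=1$, independently $O(\log(n+d))$ times. Overestimate each squared residual norm within a factor 2 by the power method (Kuczyński & Woźniakowski, 1992), and keep the run with the smallest estimate. With high probability, this gives an orthonormal $\tilde V\in\mathbb R^{n\times k}$ and a number $r$ with

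$$\|S-S\tilde V\tilde V^\top\|^2\le r\le4\,\sigma_{k+1}(S)^2. \tag{3}$$

## 3. Error and Work of a Set of Landmarks

One quantity used by Lim et al. (2015) controls all the norms that we consider.

**Definition 1** *For an orthonormal $\tilde U\in\mathbb R^{d\times k}$ with residual $R$, the sum of eigenvalue errors is*
$$\epsilon_1(\tilde U)=\sum_{i\le k}\sigma_i^2-\|\tilde U^\top\Phi\|_F^2=\|R\|_F^2-\|\Phi-\Phi_k\|_F^2 .$$

**Lemma 1** *Let $2\le p<\infty$.*

*(a) $\epsilon_1(\tilde U)\le k\|R\|^2$.*

*(b) $\|R\|_p^2\le\|\Phi-\Phi_k\|_p^2+\epsilon_1(\tilde U)$.*

*(c) For any matrix $E$ and $0<\theta\le1$, the columns of squared norm above $\theta\|E\|_p^2$ have total squared norm at most $\theta^{1-p/2}\|E\|_p^2$. The same holds for rows.*

The spectral version of (b) is due to Gu (2015). Between rounds, our algorithm keeps only $k$ landmarks and one number.

**Definition 2** *A pair $(W,\lambda)$, with $W\in\mathbb R^{d\times k}$ and $\lambda\ge0$, is valid if*
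$$\tfrac14M(\lambda)\preceq WW^\top+\lambda I\preceq2M(\lambda).$$

**Lemma 2** *Let $(W,\lambda)$ be valid.*

*(a) If $\mathrm{col}(\tilde U)\supseteq\mathrm{col}(W)$, then $\|R\|^2\le3\lambda$. In particular, $\sigma^2\le3\lambda$.*

*(b) If $\lambda>0$, then in time $\tilde O(z+(n+d)k^2)$ we can compute scores that, with high probability, satisfy $\tilde\tau_j\ge\tau_j(\lambda)$ and*
$$\sum_jz_j\tilde\tau_j\le24\left(kd+z\nu^2/\lambda\right). \tag{4}$$

Eqn (4) is the source of the speedup. While $\lambda\ge k\nu^2$, the spanning matrix has only $\tilde O(z/k+kd)$ nonzeros, so we can afford to multiply it by $k$ vectors. It may still have about $n/k$ columns, and we never form its Gram matrix. Conversely, an expensive spanning matrix certifies that $\lambda$, and hence the error, is already small.

The next lemma provides a starting point that does not depend on the condition number.

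**Lemma 3** *In time $\tilde O(z+(n+d)\,\mathrm{poly}(k))$ we can compute a pair that, with probability $0.98$, is valid and has $\lambda\le17n^2\sigma^2$.*

## 4. The Iterated Double Nyström Method

Alg 1 repeats the sampling and compression of Section 2, halving $\lambda$ each time. Halving a ridge parameter is a known device (Li et al., 2013; Kapralov et al., 2014). Here the compression keeps the scores cheap to compute, even when the effective dimension at level $\lambda$ is far larger than $k$.

---

**Algorithm 1** The Iterated Double Nyström Method

**Input:** $\Phi$, rank $k$, accuracy $0<\varepsilon\le1$, budget $t>0$

**Output:** Orthonormal $\tilde U\in\mathbb R^{d\times k}$

1. Compute $(W,\lambda)$ by Lem 3. If $\lambda=0$, return any $\tilde U$ whose span contains $\mathrm{col}(W)$.
2. Compute scores $\tilde\tau_j$ from $(W,\lambda)$ by Lem 2.
3. If $\sum_jz_j\tilde\tau_j>24(kd+3tz/k)$, return any $\tilde U$ whose span contains $\mathrm{col}(W)$.
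4. Sample $S$ with $\eta=1/32$, and compress it to obtain $\tilde V$ and $r$.
5. If $r\le\lambda/2$, set $W\leftarrow S\tilde V$ and $\lambda\leftarrow\lambda/2$, and go to step 2.
6. Sample a new $S$ from the same scores with $\eta=\varepsilon/60$. Return the output of Fact 2 for this $S$ and $\eta$.

---

**Lemma 4** *Suppose that Eqns (2) and (3) hold in step 4. If $r\le\lambda/2$, then $(S\tilde V,\lambda/2)$ is valid. Otherwise, $\lambda<11\sigma^2$.*

**Theorem 1** *For every $\Phi$, with probability $0.95$, Alg 1 takes time*
$$\tilde O\big((1+t\varepsilon^{-5/2})z+(n+d)\,\mathrm{poly}(k/\varepsilon)\big)$$
*and its output satisfies*
$$\|R\|^2\le\max\{(1+\varepsilon)\sigma^2,\ k\nu^2/t\},\qquad \epsilon_1(\tilde U)\le k\max\{\varepsilon\sigma^2,\ k\nu^2/t\}.$$

Forming $\tilde U^\top\Phi$ directly would take $kz$ operations. The following corollaries therefore also supply a cheaper second factor.

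**Corollary 1** *Each of the following holds with probability $0.9$.*

*(a) For every $\alpha\ge2$, in time $\tilde O((1+k/\alpha^2)z+(n+d)\,\mathrm{poly}(k))$ we obtain $\tilde U$ and $F\in\mathbb R^{k\times n}$ with $\|R\|\le\alpha\sigma$ and $\|\Phi-\tilde UF\|=O(\alpha)\sigma$.*

*(b) If $\nu^2\le\varepsilon^{5/2}\sigma^2/k$, then in input-sparsity time we obtain $\tilde U$ with $\|R\|\le(1+\varepsilon)\sigma$.*

When the columns are equally sparse, the condition in (b) reads $\|\Phi-\Phi_k\|_F^2/\sigma^2\le\varepsilon^{5/2}n/k$. It then excludes only matrices with a very long, nearly flat tail.

**Corollary 2** *Fix $2\le p<\infty$. For every $\Phi$ and $0<\varepsilon\le1$, with probability $0.9$, in time $\tilde O(z+(n+d)(k/\varepsilon)^{O(p)})$ we obtain $\tilde U$ and $F\in\mathbb R^{k\times n}$ with*
$$\|R\|_p\le\|\Phi-\tilde UF\|_p\le(1+\varepsilon)\|\Phi-\Phi_k\|_p .$$

**Remark 1** *By Eqn (1), Cor 2 with $p=4$ finds $k$ landmarks with $\|K-\tilde K\|_F\le(1+\varepsilon)^2\|K-K_k\|_F$ in input-sparsity time. Here $\tilde K$ is represented by its landmarks. Writing down an $n\times k$ factor of such an approximation is as hard as multiplying a sparse matrix by $k$ vectors (Musco & Woodruff, 2017).*

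## 5. A Lower Bound for Sketching

We now charge only for the work of forming sketches, and make all other computation free. A *linear circuit* has entries of $\Phi$ as inputs. Each gate computes $ax+by$ from two earlier nodes $x,y$, with arbitrary real constants $a,b$.

**Definition 3** *An $(m,b)$-sketching algorithm knows the positions of the nonzeros of $\Phi$. It learns their values only through exact linear measurements, which it may choose adaptively and at random. There are two kinds.*

- *At most $dk/8$ measurements are free and unrestricted.*
- *At most $md$ measurements are charged. At the end of the run, the rows must admit a partition into batches of at most $b$ rows such that each charged measurement involves one batch.*

*The cost of a run is the least total number of gates in linear circuits, one per batch, that compute the charged measurements.*

A product $\Phi v$ consists of $d$ charged measurements, each on one row. A product $\Phi^\top u$ consists of $n$ measurements, which we count as free. When $d\ge8mn$, the model therefore contains every algorithm that makes at most $m$ products and evaluates $\Phi v$ row by row. This includes sparse embeddings, fast transforms, column sampling, Krylov methods and Alg 1, whenever they stay within $m$ products. Larger batches also permit fast matrix multiplication within a batch.

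**Theorem 2** *There is an absolute constant $C$ with the following property. Let $k,m,\alpha\ge1$, and let $D$ be a divisor of $n$ such that*
$$D\ge C\alpha^2(m+k^2)\log n,\qquad b:=\frac{n}{C\alpha^2D}\ge1 .$$
*Put $d=nD$. There is a distribution on $d\times n$ matrices with a fixed pattern of $D$ nonzeros per row such that the following holds for every $(m,b)$-sketching algorithm. With probability at least $0.95$, either its cost exceeds*
$$\frac{kz}{C\alpha^2\log n},$$
*or it fails to output an orthonormal $Z$, with at most $d/4$ columns, such that $\|\Phi-ZZ^\top\Phi\|\le\alpha\sigma$.*

The batch size equals $d/(C\alpha^2D^2)$. For $D$ of the smallest allowed order, a batch may contain a $1/\mathrm{poly}(\alpha,k,m,\log n)$ fraction of all rows.

The hard matrix is a noisy rank-$k$ matrix observed on a sparse pattern $B\in\{0,1\}^{d\times n}$:

$$\Phi=B\circ(G+\beta XY^\top),\qquad \beta=\Theta(\alpha/\sqrt D). \tag{5}$$

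Here $\circ$ is the entrywise product. The matrices $G\in\mathbb R^{d\times n}$ and $X\in\mathbb R^{d\times k}$ are independent and standard Gaussian, while $Y\in\{\pm1\}^{n\times k}$ is fixed. Planted Gaussian models are a standard source of query lower bounds (Simchowitz et al., 2018; Kacham & Woodruff, 2023). Our additional step bounds what a small circuit can reveal about $X$, even if the circuit is designed with knowledge of $Y$.

Let $\mathcal Y\in\mathbb R^{z\times dk}$ represent the linear map $X\mapsto B\circ(XY^\top)$, and let $J$ be the all-ones matrix.

**Lemma 5** *There is an absolute constant $C_1$ such that, under the conditions of Thm 2 with any sufficiently large $C$, some $B$ and $Y$ have the following properties.*

*(a) The row sums of $B$ equal $D$, its column sums are at most $2D^2$, and $\|B-(D/n)J\|\le\sqrt2D$. Also, $\sigma_k(Y)\ge\sqrt n/2$.*

*(b) Take any batch of $s\le b$ rows and any linear circuit on it with $g\le d^3$ gates. Let $\Pi$ be the orthogonal projection onto the span of any collection of linear forms computed by the circuit, and let $\rho$ be its rank. Then*
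$$\|\Pi\mathcal Y\|_F^2\le4k\rho+C_1(g+\rho+s)\log n+\frac{24ksD}{C\alpha^2}.$$

Each gate thus contributes only $O(\log n)$, whereas recovering $X$ requires a total of order $dk/\beta^2$, which is of order $kz/\alpha^2$.

**Corollary 3** *Consider algorithms that access the values of $\Phi$ only through products with $\Phi$ and $\Phi^\top$, with cost as in Def 3 for $b=1$.*

*(a) Fix $a\ge1$ and $0<\delta<1/2$, and put $m=(k\log(n+d))^a$. No such algorithm with at most $m$ products and cost at most $z\log^a(n+d)+(n+d)m$ attains the spectral factor $k^{1/2-\delta}$ with probability $1/2$ on all inputs.*

*(b) Fix $p\ge16$. There is $c_p>0$ such that, for all large $k$, no such algorithm with at most $k^{p/4-2}$ products and cost at most $c_pz\sqrt k/\log k$ attains the Schatten $p$-norm factor $2$ with probability $1/2$ on all inputs with $n,d\le k^{p}$.*

## 6. Conclusion

Iterating the double Nyström method gives relative error in input-sparsity time for every fixed finite Schatten norm with $p\ge2$. For the spectral norm and $2\le\alpha\le\sqrt k$, its leading cost $kz/\alpha^2$ is optimal up to logarithms among the sketching algorithms of Thm 2. We have not settled Woodruff's question for unrestricted algorithms. A positive answer would have to leave this model, for example by using the entries nonlinearly, keeping many more measurements, or sharing arithmetic across a large part of the matrix.

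---

# Supplementary Material

## A. Proofs for Section 3

**Proof of Lem 1.** The matrix $R$ is a projection of $\Phi$ and differs from it by a matrix of rank at most $k$. Hence $\sigma_{i+k}\le\sigma_i(R)\le\sigma_i$.

For (a), bound the first $k$ singular values of $R$ by $\|R\|$ and the others by $\sigma_i$.

For (b), the numbers $\sigma_i(R)^2-\sigma_{i+k}^2$ are nonnegative and sum to $\epsilon_1(\tilde U)$. Apply the triangle inequality in $\ell_{p/2}$.

For (c), the diagonal of $E^\top E$ is majorized by its eigenvalues, so $\sum_j\|Ee_j\|^p\le\|E\|_p^p$. Each column in question satisfies $\|Ee_j\|^2\le\|Ee_j\|^p(\theta\|E\|_p^2)^{1-p/2}$. Sum over these columns. ∎

**Proof of Lem 2.** For a unit vector $x\perp\mathrm{col}(W)$, validity gives $\|\Phi^\top x\|^2+\lambda\le4\lambda$. This proves (a).

For (b), validity gives
$$\tau_j(\lambda)/2\le\|(WW^\top+\lambda I)^{-1/2}\phi_j\|^2\le4\tau_j(\lambda).$$
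As in Spielman & Srivastava (2011), a Gaussian matrix with $O(\log(n+d))$ rows estimates all these squared norms within factors in $[1/2,3/2]$. Multiply it first by $(WW^\top+\lambda I)^{-1/2}$, using the SVD of $W$, and then by $\Phi$. Four times the estimate is a score $\tilde\tau_j\in[\tau_j(\lambda),24\tau_j(\lambda)]$.

If $v_i$ are the right singular vectors of $\Phi$, then
$$\tau_j(\lambda)=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\lambda}v_i(j)^2\le\sum_{i\le k}v_i(j)^2+\frac{\|(\Phi-\Phi_k)e_j\|^2}{\lambda}.$$
Multiply by $z_j$ and sum, using $z_j\le d$ in the first term. This gives Eqn (4). ∎

**Proof of Lem 3.** Put $\lambda_0=\|\Phi-\Phi_k\|_F^2$ and $A=M(\lambda_0)^{-1/2}\Phi$, with the pseudo-inverse if $\lambda_0=0$. Then $\|A\|_F^2\le k+1$.

Let $H$ be a CountSketch with $n$ rows and $w=800(k+1)^2$ columns (Clarkson & Woodruff, 2013). Each row independently has one random sign in a uniformly random position. If $a_i$ are the columns of $A$, then
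$$\mathbb E\|AHH^\top A^\top-AA^\top\|_F^2=\frac1w\sum_{i\ne j}\big(\|a_i\|^2\|a_j\|^2+\langle a_i,a_j\rangle^2\big)\le\frac1{400}.$$
By Markov's inequality, with probability $0.99$, the matrix $S_0=\Phi H$ satisfies
$$\tfrac12M(\lambda)\preceq S_0S_0^\top+\lambda I\preceq\tfrac32M(\lambda)\qquad\text{for all }\lambda\ge\lambda_0. \tag{6}$$

Use the SVD of $S_0$ to find $W$ such that $WW^\top$ is a best rank-$k$ approximation of $S_0S_0^\top$. Let $P$ project onto $\mathrm{col}(W)$. With $O(\log(n+d))$ Gaussian vectors, compute a number $f$ that, with high probability, lies between $\|(I-P)\Phi\|_F^2$ and three times this value. Set $\lambda=f+\sigma_{k+1}(S_0)^2$.

Then $\lambda\ge\lambda_0$ and $WW^\top\preceq S_0S_0^\top\preceq WW^\top+\lambda I$. Together with Eqn (6), this proves validity.

Since $\sigma^2\le\lambda_0$, Eqn (6) at $\lambda_0$ gives $\sigma_{k+1}(S_0)^2\le2\lambda_0$. Applied to unit vectors orthogonal to $\mathrm{col}(W)$, it then gives $\|(I-P)\Phi\|^2\le5\lambda_0$. Therefore $\lambda\le15n\lambda_0+2\lambda_0\le17n^2\sigma^2$. ∎

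## B. Proofs for Section 4

By the min-max principle, Eqn (2) implies
$$\sigma_{k+1}(S)^2+\lambda\le(1+\eta)(\sigma^2+\lambda). \tag{7}$$

**Proof of Lem 4.** Suppose that $r\le\lambda':=\lambda/2$, and put $W'=S\tilde V$. By Eqn (3),
$$W'W'^\top\preceq SS^\top\preceq W'W'^\top+\lambda'I.$$
Since $M(\lambda)\preceq2M(\lambda')$, Eqn (2) gives
$$\tfrac{15}{16}M(\lambda')\preceq SS^\top+\lambda'I\preceq\tfrac{17}{16}M(\lambda').$$
Thus $\frac{15}{32}M(\lambda')\preceq W'W'^\top+\lambda'I\preceq\frac{17}{16}M(\lambda')$, and the new pair is valid.

Otherwise, Eqns (3) and (7) give $\lambda/2<r\le\frac{33}8\sigma^2+\lambda/8$, so $\lambda<11\sigma^2$. ∎

**Proof of Thm 1.** As long as the subroutines succeed, the current pair is valid by Lem 3 and Lem 4. If $\lambda=0$ in step 1, the error is zero by Lem 2(a). Otherwise $\sigma^2/3\le\lambda\le17n^2\sigma^2$ throughout, so there are $O(\log n)$ rounds. Lem 3 and the last use of Fact 2 fail with total probability at most $0.03$. All other events hold with high probability.

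*Return in step 3.* Comparing the test with Eqn (4) gives $3\lambda<k\nu^2/t$. Both claims follow from Lem 2(a) and Lem 1(a).

*Return in step 6.* Here $\sigma^2+\lambda\le12\sigma^2$ and $\eta=\varepsilon/60$. For a unit vector $x\perp\mathrm{col}(\tilde U)$, Eqn (2), Fact 2 and Eqn (7) give
$$(1-\eta)(\|\Phi^\top x\|^2+\lambda)\le\|S^\top x\|^2+\lambda\le(1+\eta)^2(\sigma^2+\lambda).$$
Hence $\|R\|^2\le\sigma^2+5\eta(\sigma^2+\lambda)\le(1+\varepsilon)\sigma^2$.

Next, let $P=\tilde U\tilde U^\top$, let $P_k$ project onto the top $k$ left singular vectors of $\Phi$, and let $Q$ project onto the sum of their ranges. Put
$$u=\mathrm{tr}((Q-P)M(\lambda)),\qquad v=\mathrm{tr}((Q-P_k)M(\lambda)).$$
Then $u-v=\epsilon_1(\tilde U)$. The projection $Q-P_k$ has rank at most $k$ and is orthogonal to $P_k$, so $v\le k(\sigma^2+\lambda)$.

Define $u',v'$ in the same way from $SS^\top+\lambda I$. Eqn (2) gives $(1-\eta)u\le u'$ and $v'\le(1+\eta)v$. Fact 2 and Eqn (7) give
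$$u'-v'=\mathrm{tr}((P_k-P)SS^\top)\le\eta k\,\sigma_{k+1}(S)^2\le\eta(1+\eta)k(\sigma^2+\lambda).$$
Therefore $(1-\eta)(u-v)\le\eta(3+\eta)k(\sigma^2+\lambda)$, and $\epsilon_1(\tilde U)\le5\eta k(\sigma^2+\lambda)\le\varepsilon k\sigma^2$.

*Time.* Sampling takes place only when step 3 does not return. The number of nonzeros of $S$ is then a sum of independent variables in $[0,d]$, with mean at most $24C\eta^{-2}(kd+3tz/k)\log(n+d)$. By Chernoff's inequality, it is at most twice this bound with high probability. The $\tilde O(k/\sqrt\eta)$ products with $S$ therefore cost $\tilde O(\eta^{-5/2}(tz+k^2(n+d)))$. Adding the costs of Lem 2, Lem 3 and the remaining operations in Fact 2 proves the claim. ∎

**The second factor.** Both corollaries use sampled least squares. Let $\tilde u_i$ be the rows of $\tilde U$. Take $0<\pi\le1$ and $h\ge C\log(2k)$ for a large constant $C$, and put $q_i=\min\{1,\pi+h\|\tilde u_i\|^2\}$. Let $T$ be diagonal, with independent entries equal to $q_i^{-1/2}$ with probability $q_i$ and to zero otherwise. Define $F=(T\tilde U)^\dagger T\Phi$.

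The expected number of nonzeros of $T\Phi$ is at most $\pi z+hkn$. With probability $0.99$, computing $F$ therefore takes time $O(k\pi z+hk^2n+dk^2)$.

By the matrix Chernoff inequality, $\tilde U^\top T^2\tilde U\succeq I/2$ with probability $0.99$. On this event,
$$\Phi-\tilde UF=R-\tilde U(T\tilde U)^\dagger TR,\qquad \|(T\tilde U)^\dagger T\|\le\sqrt{2/\pi}. \tag{8}$$
For a fixed matrix $E$ with rows $E_i$ and $\tilde U^\top E=0$, independence gives
$$\mathbb E\|\tilde U^\top T^2E\|_F^2=\sum_i(1/q_i-1)\|\tilde u_i\|^2\|E_i\|^2 .$$
By Markov's inequality, outside a further event of probability $0.01$,
$$\|(T\tilde U)^\dagger TE\|_F^2\le400\sum_i\min\{\|\tilde u_i\|^2/\pi,\ 1/h\}\,\|E_i\|^2. \tag{9}$$

**Proof of Cor 1.** For (a), apply Thm 1 with $\varepsilon=1$ and $t=k/\alpha^2$, and use $\nu\le\sigma$. For $F$, take $\pi=\alpha^{-2}$ and $h=Ck$. Write
$$R=R_0+R_1,\qquad R_0=(I-\tilde U\tilde U^\top)\Phi_k.$$
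The matrix $R_0$ is $R$ times a rank-$k$ projection, so $\|R_0\|_F^2\le k\alpha^2\sigma^2$. Also, $\|R_1\|\le\sigma$. Apply Eqn (9) to $R_0$ and the norm bound in Eqn (8) to $R_1$. Each contributes $O(\alpha)\sigma$.

For (b), apply Thm 1 with $t=\varepsilon^{5/2}$. ∎

**Proof of Cor 2.** Put $\Delta=\|\Phi-\Phi_k\|_p^2\ge\sigma^2$ and $\theta=(\varepsilon/k)^5$. By Lem 1(c) and $z_j\le d$,
$$z\nu^2\le(\theta z+d\theta^{1-p/2})\Delta.$$
Run Alg 1 with accuracy $\varepsilon/k$ and budget
$$t=\frac{k^2}{\varepsilon}\Big(\theta+\frac dz\,\theta^{1-p/2}\Big).$$
Thm 1 gives $\epsilon_1(\tilde U)\le\varepsilon\Delta$, so $\|R\|_p^2\le(1+\varepsilon)\Delta$ by Lem 1(b). The time is as claimed because $t(k/\varepsilon)^{5/2}z\le z+d\theta^{-p/2}$.

For $F$, take $\pi=1/k$, $\theta'=\varepsilon^2/(800k^2)$ and $h=C\theta'^{-p/2}$. Apply Eqn (9) to $R$. Rows of squared norm at most $\theta'\|R\|_p^2$ contribute at most $k^2\theta'\|R\|_p^2$ to the sum. By Lem 1(c), the other rows contribute at most $\theta'\|R\|_p^2$. Thus
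$$\|(T\tilde U)^\dagger TR\|_p\le\|(T\tilde U)^\dagger TR\|_F\le\varepsilon\|R\|_p.$$
Eqn (8) gives $\|\Phi-\tilde UF\|_p\le(1+\varepsilon)\|R\|_p$. Replacing $\varepsilon$ by $\varepsilon/3$ gives the stated upper bound. Finally, $\|R\|_p\le\|\Phi-\tilde UF\|_p$ because $R$ is a projection of $\Phi-\tilde UF$. ∎

## C. Proofs for Section 5

The assumptions give $z=dD\le d^2$, $d\le n^2$ and $k\le d$. By increasing $C$, we may assume that $n$ is large. We use three facts.

**(F1)** If $\xi$ is a vector of independent random signs or standard Gaussians, and $0\preceq A\preceq I$, then
$$\Pr[\xi^\top A\xi>2\,\mathrm{tr}A+4x]\le e^{-x}.$$
Indeed, for an independent standard Gaussian $\gamma$,
$$\mathbb Ee^{\xi^\top A\xi/4}=\mathbb Ee^{\langle A^{1/2}\gamma,\xi\rangle/\sqrt2}\le\mathbb Ee^{\gamma^\top A\gamma/4}=\det(I-A/2)^{-1/2}\le e^{\mathrm{tr}A/2}.$$

**(F2)** A family of $N$ real polynomials of degree at most $\Lambda\ge1$ in $v$ variables has at most $(8e\Lambda N)^v$ sign patterns in $\{-,0,+\}^N$ (Warren, 1968; Goldberg & Jerrum, 1995).

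**(F3)** If $B\in\{0,1\}^{d\times n}$ has row sums at most $D_1$ and column sums at most $D_2$, and $G$ is standard Gaussian, then $\mathbb E\|B\circ G\|=O(\sqrt{D_1}+\sqrt{D_2}+\sqrt{\log n})$ (Bandeira & van Handel, 2016).

**Proof of Lem 5.**

*Step 1: the pattern.* Split the columns into $D$ groups of size $n/D$. Each row independently chooses one uniformly random column from each group.

The column sums are binomial with mean $D^2$. The rows of $B-(D/n)J$ are independent and centered, with squared norm at most $D$ and covariance at most $(D/n)I$. By the scalar and matrix Chernoff inequalities, the claims about $B$ in (a) fail with probability at most $n(e/4)^{D^2}+n(e/4)^D$.

Call a nonzero entry of a batch *shared* if another nonzero entry of that batch lies in its column. For a batch of $s\le b$ rows, expose the $sD$ choices in order. Each repeats an earlier column with conditional probability at most $sD/n\le1/(C\alpha^2)$. The probability of at least $x=6sD/(C\alpha^2)$ repeats is therefore at most $(e/6)^x\le n^{-8s}$, since $x\ge12s\log n$.

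There are at most $n^{2s}$ batches of size $s$, and the number of shared entries is at most twice the number of repeats. We can thus fix $B$ satisfying (a) such that every batch of $s\le b$ rows has at most
$$\frac{12sD}{C\alpha^2} \tag{10}$$
shared entries.

*Step 2: one projection.* Choose the entries of $Y$ as independent random signs. By the matrix Chernoff inequality, $\sigma_k(Y)\ge\sqrt n/2$ except with probability $ke^{-n/(8k)}$.

Fix a batch $\mathcal I$. Let $\mathcal Y'$ be $\mathcal Y$ with all rows set to zero except those indexed by unshared entries of $\mathcal I$. For $i\in\mathcal I$ and $l\le k$, column $(i,l)$ of $\mathcal Y'$ holds $Y_{jl}$ at each unshared entry $(i,j)$. All other columns vanish. No entry of $Y$ occurs twice in $\mathcal Y'$.

For a fixed projection $\Pi$ of rank $\rho$, the quantity $\|\Pi\mathcal Y'\|_F^2$ is therefore a quadratic form in independent signs. Its matrix is block diagonal, with one block for each pair $(i,l)$. That block is the principal submatrix of $\Pi$ on the unshared entries of row $i$. The matrix has norm at most 1 and trace at most $k\rho$, so (F1) gives
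$$\Pr\big[\|\Pi\mathcal Y'\|_F^2>2k\rho+4x\big]\le e^{-x}. \tag{11}$$

*Step 3: all circuits.* Fix $s$, $g\le d^3$ and $1\le\rho\le z$. There are at most $d^s(z+g)^{2g+\rho}$ ways to choose the batch, the wiring of the circuit, and $\rho$ of its nodes. Fix one such choice.

Let $\Gamma$ be the matrix whose rows are the linear forms at the chosen nodes. Its entries are polynomials of degree at most $g$ in the $2g$ gate constants. It suffices to consider constants for which these forms are independent. Then
$$\Pi=\frac{\Gamma^\top\mathrm{adj}(\Gamma\Gamma^\top)\Gamma}{\det(\Gamma\Gamma^\top)},$$
and the denominator is positive. Comparing an entry of $\Pi$ with a number thus amounts to testing the sign of a polynomial of degree at most $2\rho g$.

Compare every entry with every multiple of $d^{-5}$ in $[-1,1]$. By (F2), the outcomes divide the projections into at most $n^{O(g)}$ classes. Choose one representative per class, independently of $Y$. Two projections in one class differ by at most $d^{-5}$ in each entry, and hence by at most $d^{-3}$ in spectral norm. Since $\|\mathcal Y'\|_F^2\le zk\le d^3$, their values of $\|\Pi\mathcal Y'\|_F^2=\mathrm{tr}(\mathcal Y'^\top\Pi\mathcal Y')$ differ by at most 1.

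For given $(s,g,\rho)$, there are at most $n^{C'(s+g+\rho)}$ representatives altogether, where $C'$ is absolute. Apply Eqn (11) to each with $x=(C'+3)(s+g+\rho)\log n$. The total failure probability over all triples is $O(n^{-3})$. We can therefore fix $Y$ satisfying (a) such that, for all batches and circuits,
$$\|\Pi\mathcal Y'\|_F^2\le2k\rho+4(C'+3)(s+g+\rho)\log n+1 .$$

Finally, $\Pi$ is supported on the entries of its batch, and each row of $\mathcal Y$ has squared norm $k$. By Eqn (10),
$$\|\Pi\mathcal Y\|_F^2\le2\|\Pi\mathcal Y'\|_F^2+\frac{24ksD}{C\alpha^2}.$$
This proves (b). ∎

**Proof of Thm 2.** Take $B$ and $Y$ from Lem 5, and draw $\Phi$ by Eqn (5). By (F3) and Markov's inequality, there is an absolute constant $C_0$ such that $\|B\circ G\|\le(C_0-1)D$ with probability $0.99$. Set
$$\beta=16C_0\alpha/\sqrt D.$$
The constant $C$ is chosen large in terms of $C_0$ and $C_1$.

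*Step 1: an accurate output nearly contains $X$.* Put $L=\beta(D/n)XY^\top$ and $\bar B=B-(D/n)J$. Then
$$\Phi-L=B\circ G+\beta\,\bar B\circ(XY^\top).$$
We have $\bar B\circ(XY^\top)=\sum_l\mathrm{diag}(Xe_l)\,\bar B\,\mathrm{diag}(Ye_l)$. By Cauchy–Schwarz, its norm is at most $\|\bar B\|\sqrt k\max_i\|X_i\|$, where $X_i$ are the rows of $X$. By (F1), $\max_i\|X_i\|^2\le2k+4\log(100d)$ with probability $0.99$. Since $D\ge C\alpha^2k^2\log n$, the second term of $\Phi-L$ then has norm at most $D$.

With probability $0.98$, we thus have $\sigma\le\|\Phi-L\|\le C_0D$. On this event, an output $Z$ with $\|\Phi-ZZ^\top\Phi\|\le\alpha\sigma$ satisfies
$$\beta\,\frac Dn\,\frac{\sqrt n}2\,\|(I-ZZ^\top)X\|\le\|(I-ZZ^\top)L\|\le2\alpha C_0D .$$
This gives $\|(I-ZZ^\top)X\|\le\sqrt d/4$, and hence
$$\|(I-ZZ^\top)X\|_F^2\le dk/16. \tag{12}$$

*Step 2: a cheap run learns little about $X$.* Condition on the algorithm's random choices and on its transcript. Each measurement is determined by the earlier answers. By induction on the measurements, the conditional law of $(X,G)$ is the one obtained by conditioning on the same measurements chosen in advance.

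Let $\Pi$ project onto the span of all measurements in $\mathbb R^z$. Conditionally, $X$ is then Gaussian with covariance
$$\Sigma=(I+\beta^2\mathcal Y^\top\Pi\mathcal Y)^{-1}.$$

Suppose that the cost is at most $kz/(C\alpha^2\log n)$, which is less than $d^3$. Let $\Pi_1$ project onto the span of the charged measurements. Different batches have disjoint entries, so $\Pi_1$ is the orthogonal sum of the projections for the batches. Their ranks sum to at most $md$, and their batch sizes sum to $d$. Summing Lem 5(b) and using $md\log n\le z/(C\alpha^2)$, we obtain
$$\beta^2\|\Pi_1\mathcal Y\|_F^2\le\beta^2(28+3C_1)\frac{kz}{C\alpha^2}=\frac{256C_0^2(28+3C_1)}{C}\,dk\le\frac{dk}8 .$$

Let $\Sigma_1=(I+\beta^2\mathcal Y^\top\Pi_1\mathcal Y)^{-1}$. Since $(1+x)^{-1}\ge1-x$, we have $\mathrm{tr}\,\Sigma_1\ge7dk/8$. The matrix $\Sigma_1-\Sigma$ lies between $0$ and $I$, and its rank is at most $dk/8$, the number of free measurements. Hence $\mathrm{tr}\,\Sigma\ge3dk/4$.

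*Step 3: conclusion.* The output $Z$ is fixed by the conditioning and has at most $d/4$ columns. Thus $X'=(I-ZZ^\top)X$ is Gaussian, with covariance $\Sigma'\preceq I$ and $\mathrm{tr}\,\Sigma'\ge3dk/4-dk/4=dk/2$. Whatever its mean,
$$\mathbb Ee^{-\|X'\|_F^2/2}\le\det(I+\Sigma')^{-1/2}\le e^{-\mathrm{tr}\,\Sigma'/4}\le e^{-dk/8}.$$
By Markov's inequality, Eqn (12) has conditional probability at most $e^{-3dk/32}\le0.01$. A run is therefore both cheap and accurate with probability at most $0.03$. ∎

**Proof of Cor 3.** In Thm 2 we have $d=nD\ge8mn$, so all products with $\Phi^\top$ can be counted as free.

For (a), round $a$ up to an integer. Take $k$ large, $D=k^{a+4}$, $n=k^{a+6}$ and $\alpha=k^{1/2-\delta}$. Then $\log(n+d)=O(\log k)$ and $m\le k^{a+1}$, so the conditions of Thm 2 hold. The allowed cost is $O(z\log^ak)$, which is below the threshold $zk^{2\delta}/(C\log n)$.

For (b), take $D=\lceil k^{p/4-1}\rceil$, $n=kD$, $m=k^{p/4-2}\ge k^2$ and $\alpha=3k^{1/4}$. For large $k$, the conditions of Thm 2 hold and $n,d\le k^p$. A factor 2 in the Schatten $p$-norm implies
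$$\|R\|\le\|R\|_p\le2n^{1/p}\sigma\le\alpha\sigma.$$
The threshold in Thm 2 is $z\sqrt k/(9C\log n)$, and $\log n\le p\log k$. ∎
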